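# Spurious Blow-up in the Discretization of Linear Programs in $L_1$ Spaces with Tame Entire Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a linear program in $L_1$ is discretized, the optimal step functions often develop tall spikes. This has been read as a sign that the program has no optimal solution. We ask what the same method does when an optimal solution exists. We work on an interval, with analytic data, a positive cost and a strictly feasible point. The kernel belongs to a class of entire kernels, called tame, which contains the Gaussian and $\sin((x-y)^2)$. If the optimal solution is unique and nonzero, then the exact discrete solutions on $N$ equal cells always blow up, and they tend to zero in measure. If the solution is also continuous and positive, they consist of $(\kappa+o(1))\sqrt N$ spikes, where $\kappa$ is an absolute constant. These spikes have the asymptotic distribution of Gauss nodes, and almost all of them carry asymptotically the Gauss weights. For such a solution, the discrete solutions on Chebyshev partitions stay bounded.

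**Keywords:** Infinite-dimensional linear programming, general capacity problem, discretization method, positive quadrature.

## 1 Introduction

Take $X=Y=[-1,1]$, and let $f$, $g$ and $\varphi$ be continuous real functions on $X$, $Y$ and $X\times Y$. For measures $\mu$ on $X$ and $\nu$ on $Y$, put
$$A\mu(y)=\int_X\varphi(x,y)\,d\mu(x),\qquad A^*\nu(x)=\int_Y\varphi(x,y)\,d\nu(y).$$
A density $h$ is identified with the measure $h\,dx$. This paper concerns the problem
$$\text{(P):}\qquad \inf_{h\in L_1(X)}\int_X fh\,dx\quad\text{subject to}\quad Ah\ge g\ \text{ on }Y,\quad h\ge0 .$$
Allowing all nonnegative measures in place of densities gives the general capacity problem (GCAP). We write $V(\cdot)$ for the optimal value of a problem.

Given a partition $-1=x_0<x_1<\dots<x_N=1$, with $\Delta x_i=x_i-x_{i-1}$, the discretization method solves
$$(\mathrm P_N):\qquad \min_{z\ge0}\sum_{i=1}^N f(x_i)z_i\Delta x_i\quad\text{subject to}\quad \sum_{i=1}^N\varphi(x_i,y)z_i\Delta x_i\ge g(y),\quad\forall y\in Y .$$
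It returns the step function $h_N$ equal to $z_i$ on $[x_{i-1},x_i)$. We call $x_1,\dots,x_N$ the nodes.

For the theory of (GCAP), see Anderson and Nash [1] and Lai and Wu [12]. Ito, Wu, Shiu and Teo [10] approximated $V(\mathrm P)$ by cutting planes and compared the results with $(\mathrm P_N)$ on equal cells. One of their test kernels is $2\sin((x-y)^2)$. Their step functions consist of a few tall spikes, which they present as numerical evidence that (P) has no optimal solution. This raises a question: *would the spikes disappear if (P) had a unique smooth solution?*

The closest earlier results concern either atomic solutions or quadrature of a prescribed degree. Duval and Peyré [7] showed that a fine grid typically splits the atoms of a sparse solution between neighbouring nodes. Polyanskiy and Wu [14] bounded the support of a maximum likelihood mixing measure by counting the zeros of an analytic dual function. Bernstein [2] and Wilson [17] found that positive quadrature on $N$ equidistant nodes reaches a degree of order $\sqrt N$ and no more. Huybrechs [9] computed such rules, including sparse ones, and Horning and Trefethen [8] proved a root-exponential barrier for stable equidistant rules. Ryu and Boyd [15] obtained Gauss rules from linear programs with finitely many moment constraints. Karvonen and Särkkä [11] obtained them as limits when the number of nodes is fixed and a Gaussian kernel becomes flat. In our problem the kernel is fixed, there are infinitely many constraints, no degree is prescribed, and the true solution has no atoms.

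In Section 2 we show that, for tame kernels and equal cells, the spikes persist whenever (P) has a unique nonzero solution. For a continuous positive solution, Section 3 finds their number, distribution and masses, and shows that Chebyshev partitions prevent the blow-up. It also shows that the Bernstein–Wilson degree divided by $\sqrt N$ has a limit, a fact we have not found in the literature. Section 4 verifies that several standard kernels, and $2\sin((x-y)^2)$, are tame. The following condition is in force throughout.

**Assumption 1.** The functions $f$ and $g$ are real analytic near $[-1,1]$, $f>0$ on $X$, and some nonnegative $h_0\in L_1(X)$ satisfies $Ah_0>g$ on $Y$.

We use the Lagrange multiplier rule [13, §8.3] in the following form. Let $Q$ be a convex cone of nonnegative measures containing a strictly feasible point, and let $\mu$ be optimal among the feasible points of $Q$. Then there is a measure $\nu\ge0$ on $Y$ such that $\int(A\mu-g)\,d\nu=0$ and $\int(f-A^*\nu)\,d\mu'\ge0$ for all $\mu'\in Q$, with equality for $\mu'=\mu$.

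## 2 Discretization method

Let $\|\cdot\|$ be the maximum norm on $[-1,1]$. The letters $c$ and $C$ denote positive constants independent of $N$, which may change from line to line.

Let $E$ be the space of entire functions, and let $e_k(x)=x^k$. For $u=\sum u_ke_k$ and $R\ge1$, put $|u|_R=\sum|u_k|R^k$. We call a linear bijection $S:E\to E$ *tame* if there are $b>1$ and constants $C_R$ such that
$$|Su|_R+|S^{-1}u|_R\le C_R|u|_{bR}\qquad(u\in E,\ R\ge1).$$
Nonzero complex dilations of the variable are tame, and so are compositions of tame maps.

**Assumption 2.** The kernel is *tame*, that is,
$$\varphi(x,y)=\sum_{k\ge0}\gamma_k\,(Se_k)(x)\,(Te_k)(y),\tag{1}$$
where $S,T$ are tame, $\gamma_0\ge\gamma_1\ge\dots>0$, and $\gamma_{k+1}/\gamma_k\to0$.

We use one constant $b$ for both maps and write $\Gamma(t)=\gamma_{\lceil t\rceil}$. For $0<a<a'$ and any $K>1$,
$$\Gamma(a'n)\le K^{-n}\,\Gamma(an)\quad\text{for large }n.\tag{2}$$
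If $\lambda$ is a linear functional on $E$ that is bounded for $|\cdot|_2$, then
$$\lambda(\varphi(\cdot,y))=(Tv)(y),\qquad v=\sum_k\gamma_k\lambda(Se_k)\,e_k.\tag{3}$$
In particular, the left side vanishes identically only if $\lambda=0$. The same holds with $x$ and $y$ exchanged.

**Lemma 2.1.** *Let Assumptions 1 and 2 hold. A nonzero density $h^*\ge0$ is the unique optimal solution of (P) if and only if $g=Ah^*$ and $f=A^*\nu$ for a measure $\nu\ge0$ with infinite support. In that case $h^*$ is also the unique optimal solution of (GCAP).*

*Proof.* Suppose that such a $\nu$ exists and $g=Ah^*$. Every feasible measure $\mu$ satisfies
$$\int f\,d\mu-\int fh^*dx=\int(A\mu-g)\,d\nu\ge0 .$$
If equality holds, then $A\mu=Ah^*$ by analyticity, and $\mu=h^*$ by (3).

Conversely, let $h^*$ be the unique solution and let $\nu$ be a multiplier. Then $f=A^*\nu$ almost everywhere on $\{h^*>0\}$, hence everywhere.

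Suppose that $\nu$ has finite support $\{y_1,\dots,y_d\}$. The space $W=\{A(\eta h^*):\eta\in L_\infty(X)\}$ is dense in $C^2(Y)$. Indeed, if $\lambda$ annihilates $W$, then the entire function $\lambda(\varphi(x,\cdot))$ vanishes on a set of positive measure, so $\lambda=0$. A dense subspace meets every closed subspace of finite codimension in a dense set. Hence $\prod(y-y_j)^2$ is a $C^2$ limit of elements of $W$ that vanish to second order at each $y_j$. A sufficiently close approximant $A(\eta h^*)$ is nonnegative and nonzero. For small $\varepsilon>0$, the density $(1+\varepsilon\eta)h^*$ is then a second optimal solution, a contradiction.

So the support of $\nu$ is infinite. Since $Ah^*-g$ vanishes on it, $g=Ah^*$. □

**Assumption 3.** Problem (P) has a unique optimal solution $h^*$, and $h^*\ne0$.

From now on $\nu$ is the measure of Lemma 2.1, and the mesh of the partitions tends to zero. For $0<t<1$, the density $(1-t)h^*+th_0$ is strictly feasible. For large $N$ it stays so when the mass of each cell is moved to the right end of that cell. Hence $(\mathrm P_N)$ is strictly feasible for large $N$, and $\limsup V(\mathrm P_N)\le V(\mathrm P)$.

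Since $f>0$, problem $(\mathrm P_N)$ has optimal solutions. Choose any one, and put $\mu_N=\sum z_i\Delta x_i\,\delta_{x_i}$. These measures have bounded mass, and their weak* limit points solve (GCAP). Therefore
$$\mu_N\to h^*\ \text{ weak}^*,\qquad V(\mathrm P_N)\to V(\mathrm P).$$

Let $\nu_N$ be a multiplier for $(\mathrm P_N)$. The primal and dual slacks are
$$s_N=A\mu_N-g=A(\mu_N-h^*),\qquad r_N=f-A^*\nu_N=A^*(\nu-\nu_N).$$
The multiplier rule gives
$$s_N\ge0\text{ on }Y,\quad s_N=0\text{ on }\operatorname{supp}\nu_N,\quad r_N\ge0\text{ at the nodes},\quad r_N=0\text{ on }\operatorname{supp}\mu_N,\tag{4}$$
$$V(\mathrm P_N)-V(\mathrm P)=\int s_N\,d\nu=-\int r_Nh^*dx\ \ge0.\tag{5}$$
Since $\mu_N\ne h^*$, we have $s_N\not\equiv0$. Thus $\nu_N$ has finite support, so $\nu_N\ne\nu$ and $r_N\not\equiv0$.

We shall show that the slacks behave like polynomials. Let $n=n_N\to\infty$, possibly along a subsequence of the indices $N$. For nonzero $u_N\in E$, write $u_N\prec n$ if
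$$|u_N|_R\le R^{\,n+o(n)}|u_N|_1\quad\text{for every fixed }R>1.$$
We omit the index $N$ where no confusion can arise.

**Lemma 2.2.** *(a) Suppose that for each $\delta>0$ there is a $C$ such that, for each fixed $R\ge1$, $|u|_R\le C^nR^{(1+\delta)n}|u|_1$ for large $N$. Then $u\prec n$.*

*If $u\prec n$, then the following hold for large $N$.*

*(b) For every tame $S$, we have $Su\prec n$ and $|u|_1\le C^n|Su|_1$.*

*(c) We have $|u|_1\le C^n\|u\|$. For fixed $\delta>0$ and $K>1$, the Taylor polynomial $p$ of $u$ of degree $\lfloor(1+\delta)n\rfloor$ satisfies $\|u-p\|\le K^{-n}\|u\|$.*

*(d) The function $u$ has at most $n+o(n)$ zeros in $[-1,1]$, counted with multiplicity.*

*Proof.* (a) For each fixed $k$, Hölder's inequality gives
$$|u|_R\le|u|_1^{1-1/k}|u|_{R^k}^{1/k}\le C^{n/k}R^{(1+\delta)n}|u|_1.$$
Take $\delta$ small and then $k$ large.

(b) Put $v=Su$. Then
$$|u|_1^2\le C|v|_b^2\le C|v|_1|v|_{b^2}\le C|v|_1|u|_{b^3}\le b^{3n+o(n)}|v|_1|u|_1 .$$
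This proves the inequality. It also gives $|v|_R\le C_R|u|_{bR}\le b^{5n}R^n|v|_1$ for large $N$, so (a) applies.

(c) For every fixed $R>1$,
$$|u-p|_1\le R^{-(1+\delta)n}|u|_R\le R^{-\delta n+o(n)}|u|_1 .$$
Expansion in Chebyshev polynomials gives $|p|_1\le3^{\deg p+1}\|p\|$. Hence $|u|_1\le2|p|_1\le C^n(\|u\|+|u-p|_1)$, with $C$ independent of $R$. Both claims follow by taking $R$ large.

(d) Let $Z$ be the number of zeros and let $R>4$. Divide $u$ by the monic polynomial with these zeros. Cauchy's estimate and the maximum principle give
$$\tfrac12|u|_1\le\max_{|x|\le2}|u(x)|\le\Big(\frac3{R-1}\Big)^Z|u|_R .$$
So $\limsup Z/n\le\log R/\log((R-1)/3)$. Let $R\to\infty$. □

**Lemma 2.3.** *Let Assumption 2 hold. Let $\lambda=\lambda_N$ be linear functionals with $|\lambda(w)|\le C^n|w|_2$ on $E$, and put $u(y)=\lambda(\varphi(\cdot,y))$. Suppose that either*

*(i) there are polynomials $p=p_N$ of degree at most $n$ with $|\lambda(p)|\ge C^{-n}\|p\|>0$, or*

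*(ii) $\|u\|\ge\Gamma(n)$.*

*Then $u\prec n$, and for each $\delta>0$ we have $\|u\|\ge\Gamma((1+\delta)n)$ for large $N$. The same holds with $x$ and $y$ exchanged.*

*Proof.* Put $m_k=\lambda(Se_k)$, so that $|m_k|\le C^n(2b)^k$, and let $v$ be as in (3). Fix $\delta>0$ and put $d=\lceil(1+\delta)n\rceil$. Since $\gamma_{k+1}/\gamma_k\to0$, for each fixed $R$ and large $N$ we have
$$|v|_R\le R^d|v|_1+\sum_{k>d}\gamma_k|m_k|R^k\le R^d|v|_1+C^n\gamma_d(2bR)^d,\tag{6}$$
where $C$ does not depend on $R$. We claim that
$$|v|_1\ge C^{-n}\gamma_d.\tag{7}$$

In case (i), normalize $\|p\|=1$ and put $w=S^{-1}p$. Then $|w|_R\le C_R3^{n+1}(bR)^n$ and $\lambda(p)=\sum w_km_k$. For $R>2b$, the terms with $k>d$ contribute at most $C^n(2b/R)^d|w|_R$. If $R$ is a large enough constant, this is less than $|\lambda(p)|/2$ for large $N$. So some $k\le d$ has $|m_k|\ge|\lambda(p)|/(2|w|_1)\ge C^{-n}$, which gives (7).

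In case (ii), we have $\Gamma(n)\le\|Tv\|\le C|v|_b$. Apply (6) with $R=b$. Its last term is $o(\Gamma(n))$ by (2), and (7) follows again.

By (6), (7) and Lemma 2.2(a), $v\prec n$. Parts (b) and (c) of that lemma give $u\prec n$ and $\|u\|\ge C^{-n}\gamma_d\ge\Gamma((1+2\delta)n)$. Since $\delta$ is arbitrary, the proof is complete. □

The next lemma is the main step. It passes the degree bound from the primal slack to the dual slack without asymptotic loss, and it needs no regularity of $\nu$.

**Lemma 2.4.** *Let Assumptions 1–3 hold. If $\lambda_N=\mu_N-h^*$ satisfies (i) or (ii) of Lemma 2.3, then $s_N\prec n$ and $r_N\prec n$.*

*Proof.* Lemma 2.3 gives $s_N\prec n$. List the zeros of $s_N$ in $Y$ as $y_1,\dots,y_d$, with multiplicity. By Lemma 2.2(d), $n':=\max(n,d)\sim n$. Put
$$\omega_j(y)=\prod_{i\le j}(y-y_i),\qquad \sigma=\nu-\nu_N .$$
Since $s_N\ge0$ and $s_N/\omega_d$ has no zero in $Y$, the polynomial $\omega_d$ does not change sign on $Y$. By (4), $\omega_d\sigma=\omega_d\nu$, so this measure has one sign.

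For $w\in E$, Newton's interpolation formula reads
$$w(y)=\sum_{j<d}w[y_1,\dots,y_{j+1}]\,\omega_j(y)+w[y_1,\dots,y_d,y]\,\omega_d(y).$$
A divided difference of order $j$ on $Y$ has modulus at most $\|w^{(j)}\|/j!\le|w|_2$. Integrating, and using the sign of $\omega_d\sigma$ in the last term, we get
$$|\sigma(w)|\le(d+1)\,\theta\,|w|_2,\qquad\theta:=\max_{j\le d}|\sigma(\omega_j)| .$$
Here $\theta>0$ because $\sigma\ne0$. Since $\|\omega_j\|\le2^{n'}$, the functional $\sigma/\theta$ satisfies case (i) of Lemma 2.3 with $n'$ in place of $n$. Hence $r_N=A^*\sigma\prec n'$, which is the same as $r_N\prec n$. □

**Theorem 2.5.** *Let Assumptions 1–3 hold, and let $x_i=-1+2i/N$. Then only $o(N)$ of the values $z_i$ are nonzero. Consequently $h_N\to0$ in measure,*
$$\|h_N-h^*\|_{L_1}\to2\|h^*\|_{L_1},\qquad\text{and}\qquad\|h_N\|_{L_q}\to\infty\quad(1<q\le\infty).$$

*Proof.* We construct a polynomial that is much larger between the nodes than at them, as in the work of Coppersmith and Rivlin [5]. Let $\zeta>-1$ be the right end of the support of $h^*dx$. Fix $\delta\in(0,1)$, and choose $\eta\in(0,\delta)$ so small that $\zeta-2\eta>-1$ and
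$$\alpha:=\delta\log(1+\sqrt\eta)-\eta\log(e/\eta)>\eta\log2 .$$
Let $U$ be the monic polynomial whose zeros are the $\ell=\eta N+O(1)$ nodes in $[\zeta-2\eta,\zeta]$. Let $Q$ be the Chebyshev polynomial of degree $k=\lfloor\delta N\rfloor$ for the interval $[-1,\zeta-2\eta]$, with maximum modulus one there. Put
$$p(x)=(x-\zeta)\,U(x)^2Q(x)^2 .$$
At every node, $p\ge-2\cdot4^\ell$. Thus $\int p\,d\mu_N\ge-Ce^{2N\eta\log2}$.

Choose a set $B\subset[\zeta-\eta,\zeta]$ of positive measure on which $(\zeta-x)h^*\ge c$. On $B$ we have $|Q|\ge\frac12(1+\sqrt\eta)^k$. The $j$th nearest zero of $U$ to any point is at distance at least $(j-1)/N$ from it. So, outside a set of measure at most $2/N$,
$$|U|\ge N^{-2}(\ell-1)!\,N^{1-\ell}=e^{-N\eta\log(e/\eta)+o(N)} .$$
Since $p\le0$ on the support of $h^*$, it follows that $\int ph^*dx\le-e^{2N\alpha+o(N)}$.

Hence $\int p\,d(\mu_N-h^*)\ge1$ for large $N$. With $n=\lceil4\delta N\rceil$, we also have $\deg p\le n$ and $\|p\|\le C^n$. Lemma 2.4 gives $r_N\prec n$. By (4) and Lemma 2.2(d), at most $(4\delta+o(1))N$ of the $z_i$ are nonzero. Since $\delta$ is arbitrary, the support of $h_N$ has measure tending to zero. The remaining claims follow from $\int h_N\to\int h^*>0$ and Hölder's inequality. □

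## 3 Positive quadrature and the number of spikes

We first identify the constant in the spike count. Let $\mathcal B_\tau$ be the set of real entire functions $F$ such that $F(w^2)$ has exponential type at most $\tau$, $F\in L_1(0,\infty)$, and $F(j)\ge0$ for $j=1,2,\dots$. Define
$$\kappa=\frac14\inf\Big\{\tau>0:\ \int_0^\infty F\,dt<0\ \text{ for some }F\in\mathcal B_\tau\Big\}.$$
Theorem 3.3 will show that $\kappa$ is finite. We write $F_-=\max(-F,0)$.

We use the following classical inequalities. If $\Phi\in L_1(\mathbb R)$ has exponential type at most $\tau$, then $\int|\Phi'|\le\tau\int|\Phi|$ and $\sup_{\mathbb R}|\Phi'|\le\tau^2\int|\Phi|$. A function of type at most $\tau$ that is bounded by $M$ on $\mathbb R$ is bounded by $Me^{\tau|\operatorname{Im}w|}$ on $\mathbb C$ [3]. Polynomials of degree at most $n$ satisfy [6]
$$\int_X\Big(\sqrt{1-x^2}+\frac1n\Big)|p'|\le Cn\int_X|p|,\qquad\|p\|\le Cn^2\int_X|p|.\tag{8}$$

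**Lemma 3.1.** *We have $\kappa>0$. If $\tau<4\kappa$, then $\int_0^\infty F>0$ for every nonzero $F\in\mathcal B_\tau$.*

*Proof.* For $F\in\mathcal B_\tau$, put $\Phi(w)=wF(w^2)$ and $M=\int_0^\infty|F|=\int_{\mathbb R}|\Phi|$. Since $\Phi(0)=0$, we have $|F|\le\tau^2M$ on $[0,\infty)$. On $[j,j+1]$ with $j\ge1$, we have $F_-\le\int_j^{j+1}|F'|$. So for integers $K\ge1$,
$$\int_K^\infty F_-\le\int_{\sqrt K}^\infty|(\Phi(w)/w)'|\,dw\le\Big(\frac\tau{\sqrt K}+\frac1K\Big)M.\tag{9}$$
Taking $K=4$ gives $\int_0^\infty F_-\le(4\tau^2+\tau/2+1/4)M$. This is at most $M/2$ for small $\tau$, so $\kappa>0$.

Now let $\tau+\varepsilon<4\kappa$, and suppose that $F\ne0$ and $\int_0^\infty F\le0$. Choose $K$ with $(\tau+\varepsilon)/\sqrt K+1/K\le1/4$, and put
$$G(t)=\sin^{2k}\big(\varepsilon\sqrt t/(2k)\big).$$
Both $FG$ and $F(1-G)$ belong to $\mathcal B_{\tau+\varepsilon}$. For large $k$, the function $G$ increases on $[0,5K]$, and $G(K)/G(4K)\to0$ as $k\to\infty$. So for large $k$,
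$$\int_0^K|FG|<\frac14\int_{4K}^{5K}|FG| .$$
Together with (9) for $FG$, this gives $\int_0^\infty FG>0$. Then $\int_0^\infty F(1-G)<0$, contrary to the definition of $\kappa$. □

**Lemma 3.2.** *Let $h$ be continuous and positive on $X$, and let $x_i=-1+2i/N$.*

*(a) If $0<a<2\kappa$, there is a $c>0$ such that, for large $N$, every real polynomial $p$ of degree at most $a\sqrt N$ that is nonnegative at the nodes satisfies*
$$\int_Xph\ge c\int_X|p|.\tag{10}$$

*(b) If $a>2\kappa$, then for large $N$ there is a polynomial $p$ of degree at most $a\sqrt N$, nonnegative at the nodes, with $\|p\|\le1$ and $\int_Xph\le-c/N$.*

*Proof.* (a) Suppose not. Along a subsequence there are such polynomials with $\int|p|=2/N$ and $\int ph\le o(1/N)$. Put $F_N^\pm(t)=p(\pm(1-2t/N))$, so that $\sum_\pm\int_0^{N/2}|F_N^\pm|=1$.

By (8), $\|p\|\le C$. For complex $t=N\sin^2(\theta/2)$, we have $1-2t/N=\cos\theta$ and $|\operatorname{Im}\theta|\le2\sqrt{|t|/N}$. Hence $|F_N^\pm(t)|\le Ce^{2a\sqrt{|t|}}$. After passing to a further subsequence, $F_N^\pm\to F^\pm$ locally uniformly. The limits belong to $\mathcal B_{2a}$ and satisfy $\sum_\pm\int_0^\infty|F^\pm|\le1$.

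On each cell, $p_-$ is at most the integral of $|p'|$ over that cell. So (8) gives, for fixed integers $K\ge1$,
$$\sum_\pm\int_K^{N/2}(F_N^\pm)_-\le\int_{|x|\le1-2K/N}|p'|\le\frac C{\sqrt K}.$$
In the identity
$$\frac N2\int_X ph=\sum_\pm\int_0^{N/2}F_N^\pm(t)\,h(\pm(1-2t/N))\,dt,$$
use the bound $Fh\ge|F|\min h-2F_-\max h$ for $t\ge K$. Letting $N\to\infty$ and then $K\to\infty$, we obtain
$$\sum_\pm h(\pm1)\int_0^\infty F^\pm+(\min h)\Big(1-\sum_\pm\int_0^\infty|F^\pm|\Big)\le0 .$$
Both terms are nonnegative. By Lemma 3.1, the first is positive unless $F^+=F^-=0$, and in that case the second is positive. This is a contradiction.

(b) Choose $\tau<2a$ and $F\in\mathcal B_\tau$ with negative integral. The function $G(x)=F(N(1+x)/2)$ is nonnegative at the nodes and bounded on $X$ uniformly in $N$. By dominated convergence,
$$\int_XGh=\frac2N\Big(h(-1)\int_0^\infty F+o(1)\Big).$$
Also $G(-\cos\theta)=F(N\sin^2(\theta/2))$ is bounded by $Ce^{\tau\sqrt N\sinh(\eta/2)}$ for $|\operatorname{Im}\theta|\le\eta$. Fix $\eta>0$ with $\tau\sinh(\eta/2)<a\eta$. Truncating the Chebyshev series of $G$ at degree $\lfloor a\sqrt N\rfloor$ then gives a uniform error $O(e^{-c\sqrt N})$. Add this error bound to the truncation and divide by a constant. □

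**Theorem 3.3.** *Let $h$ be continuous and positive on $X$. Let $D_N$ be the largest degree of exactness of a quadrature rule for $h\,dx$ with nonnegative weights at the nodes $-1+2i/N$, $1\le i\le N$. Then $D_N/\sqrt N\to2\kappa$. Moreover,*
$$0<\kappa\le j_0/2=1.2024\ldots,$$
*where $j_0$ is the first positive zero of the Bessel function $J_0$.*

*Proof.* By Farkas' lemma, a rule of degree $n$ exists if and only if $\int ph\ge0$ for all $p$ of degree at most $n$ that are nonnegative at the nodes. The limit therefore follows from Lemma 3.2.

For the upper bound, we use the classical comparison with the first Gauss node. Take $h=1$, and let $\xi$ be the smallest zero of the Legendre polynomial $L_k$. The polynomial $(x-x_1)L_k(x)^2/(x-\xi)^2$ has degree $2k-1$ and is nonnegative at the nodes. By the Gauss rule, its integral is negative if $\xi<x_1$. Since $1+\xi\sim j_0^2/(2k^2)$ [16], we get $D_N\le(j_0+o(1))\sqrt N$. □

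Problem $(\mathrm P_N)$ contains no polynomial moment conditions. The next lemma shows that optimality nevertheless forces them to hold almost exactly, in nearly all degrees for which (10) is valid.

**Lemma 3.4.** *Let Assumptions 1–3 hold, for any partitions with mesh tending to zero. Let $n'=n'_N\to\infty$. Suppose that (10), with $h=h^*$ and a fixed $c>0$, holds for all $p$ of degree at most $n'$ that are nonnegative at the nodes. Fix $0<\theta<1$ and put $n=\lfloor\theta n'\rfloor$. Then for large $N$, we have $\|s_N\|<\Gamma(n)$ and*
$$\Big|\int p\,d\mu_N-\int ph^*dx\Big|\le e^{-n}\|p\|\qquad(\deg p\le n).\tag{11}$$

*Proof.* Otherwise Lemma 2.4 gives $r_N\prec n$ along a subsequence. Add a constant to the Taylor polynomial in Lemma 2.2(c). This gives a real polynomial $p$ of degree at most $n'$ with
$$r_N\le p\le r_N+2e^{-n}\|r_N\|\quad\text{on }X.$$
By (4), $p$ is nonnegative at the nodes. By (5), $\int ph^*\le Ce^{-n}\|r_N\|$. But (10) and (8) give $\int ph^*\ge cn^{-2}\|r_N\|$. Since $r_N\not\equiv0$, this is a contradiction. □

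A *spike* is a maximal run of consecutive nodes with $z_i>0$. Its *position* is its first node, and its *mass* is its $\mu_N$-measure.

**Theorem 3.5.** *Let Assumptions 1–3 hold, let $h^*$ be continuous and positive on $X$, and let $x_i=-1+2i/N$. Put $m=\kappa\sqrt N$ and $\rho(x)=h^*(x)\sqrt{1-x^2}$.*

*(a) There are $(1+o(1))m$ spikes, and all but $o(m)$ of them have one or two nodes. The empirical distribution of their positions converges to $d\omega=dx/(\pi\sqrt{1-x^2})$.*

*(b) For each $\varepsilon>0$, all but $o(m)$ spikes have mass between $(1-\varepsilon)\pi\rho(\xi)/m$ and $(1+\varepsilon)\pi\rho(\xi)/m$, where $\xi$ is the position of the spike. Also,*
$$\frac{\pi\|\rho\|}{4\kappa}\le\liminf\frac{\|h_N\|_{L_\infty}}{\sqrt N}\le\limsup\frac{\|h_N\|_{L_\infty}}{\sqrt N}\le\frac{\pi\|\rho\|}{2\kappa}.$$

*(c) If $\nu$ has a nonzero absolutely continuous part, then for $0<\delta<2\kappa$ and large $N$,*
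$$\Gamma\big((2\kappa+\delta)\sqrt N\big)\le V(\mathrm P_N)-V(\mathrm P)\le\Gamma\big((2\kappa-\delta)\sqrt N\big).$$
*The upper bound holds for every $\nu$.*

*Proof.* **Step 1: an upper bound for the count.** Let $a>2\kappa$ and $n=\lceil a\sqrt N\rceil$. The polynomial of Lemma 3.2(b) satisfies $\int p\,d(\mu_N-h^*)\ge c/N$. Lemmas 2.3 and 2.4 then give, for each $\varepsilon>0$,
$$r_N\prec n,\qquad s_N\prec n,\qquad\|s_N\|\ge\Gamma((1+\varepsilon)n)\ \text{ for large }N.\tag{12}$$
Letting $a\downarrow2\kappa$, we see that $r_N$ has $Z\le(2+o(1))m$ zeros in $X$.

Cut each spike of $\ell$ nodes into $\lceil\ell/2\rceil$ *blocks* of one or two adjacent nodes. Let $M$ be the total number of blocks. Consider a maximal run of $k$ consecutive nodes at which $r_N$ vanishes. Different spikes are separated by a node, so the run contains at most $\lceil k/2\rceil$ blocks. Unless the run contains $x_1$ or $x_N$, the function $r_N$ is positive at both neighbouring nodes. It then has an even number of zeros between them, hence at least $2\lceil k/2\rceil$. Summing over the runs gives $2M\le Z+2$, so
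$$M\le(1+o(1))m.\tag{13}$$

**Step 2: an upper bound for the masses.** Let $a<2\kappa$. By Lemmas 3.2(a) and 3.4, (11) holds with $n\sim a\sqrt N$. For $x=\cos\theta_0$, define
$$\Lambda_n(\theta)=\Big(\frac{\sin((n+1)\theta/2)}{(n+1)\sin(\theta/2)}\Big)^2,\qquad p(\cos\theta)=\Lambda_n(\theta-\theta_0)+\Lambda_n(\theta+\theta_0).$$
Then $p$ has degree at most $n$, $0\le p\le2$ on $X$, and $p(x)\ge1$. By Fejér's theorem, uniformly in $x$,
$$\int_Xph^*=\int_{-\pi}^{\pi}\Lambda_n(\theta-\theta_0)\rho(\cos\theta)\,d\theta=\frac{2\pi}{n+1}\big(\rho(x)+o(1)\big).$$
Apply (11) and let $a\uparrow2\kappa$. We obtain, uniformly on $X$,
$$\mu_N(\{x\})\le\frac\pi m\big(\rho(x)+o(1)\big).\tag{14}$$
For $x$ in a fixed compact interval $I\subset(-1,1)$, we have $p\ge1-o(1)$ on $[x-8/N,x+8/N]$. So, uniformly on $I$, (14) also holds with this window in place of $\{x\}$.

**Step 3: both bounds are attained.** For a block $B$ with first node $\xi_B\in(-1,1)$, put
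$$w_B=\frac{m\,\mu_N(B)}{\pi\rho(\xi_B)} .$$
Step 2 gives $w_B\le1+o(1)$, uniformly for $\xi_B\in I$. Weak* convergence gives
$$\frac1m\sum_{\xi_B\in I}w_B\to\int_I\frac{h^*}{\pi\rho}\,dx=\omega(I).$$
Thus every such $I$ contains at least $(\omega(I)-o(1))m$ of the points $\xi_B$. Since $\omega$ is a probability measure, (13) forces $M\sim m$ and shows that the points $\xi_B$ have limiting distribution $\omega$. It follows that, for each $\varepsilon>0$, all but $o(m)$ blocks satisfy $|w_B-1|<\varepsilon$.

By the window form of (14), two adjacent blocks in $I$ satisfy $w_B+w_{B'}\le1+o(1)$. So one of them is among the $o(m)$ blocks with $w_B<3/4$. Since $\omega(I)$ can be taken close to one, all but $o(m)$ blocks are whole spikes. This proves (a) and the statement on masses.

Finally, $z_i=\frac N2\mu_N(\{x_i\})$. The upper bound for the height follows from (14). The lower bound follows by choosing a spike of at most two nodes, with $w_B$ close to one, near a maximum point of $\rho$.

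**Step 4: the error.** The upper bound in (c) follows from (5), Lemma 3.4 and (2).

For the lower bound, choose a set $B'$ of positive measure on which $\nu\ge c\,dy$. Let $n$ be as in (12), and let $p$ be the Taylor polynomial of $s_N$ of degree $2n$. The Remez inequality [4] says that $\|p\|\le C^n\sup_J|p|$ for every measurable $J\subset Y$ of measure at least $|B'|/2$. Hence $|p|\ge C^{-n}\|p\|$, with a larger $C$, on at least half of $B'$. Lemma 2.2(c), with $K$ large, now gives $\int s_N\,d\nu\ge C^{-n}\|s_N\|$. Combine this with (5), (12) and (2). □

**Remark 1.** The distribution $\omega$ and the masses $\pi\rho/m$ are the classical asymptotic node distribution and weights of the $m$-point Gauss rule for $h^*dx$. The constant $\kappa$ does not depend on $\varphi$, $f$ or $g$. It comes only from the behaviour of equal cells near the ends of the interval.

This suggests refining the partition near the ends.

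**Theorem 3.6.** *Let Assumptions 1–3 hold, and suppose that $0<c\le h^*\le C$ almost everywhere. If $x_i=-\cos(i\pi/N)$, then $\|h_N\|_{L_\infty}$ stays bounded as $N\to\infty$.*

*Proof.* For $x\in[x_{i-1},x_i]$, the length $\Delta x_i$ is comparable to $(\sqrt{1-x^2}+1/N)/N$. Let $p$ be nonnegative at the nodes and have degree at most $n'=\lfloor aN\rfloor$, where $0<a<1$. By (8),
$$\int_Xp_-\le\sum_i\Delta x_i\int_{x_{i-1}}^{x_i}|p'|\le Ca\int_X|p|,$$
with an absolute constant $C$. So (10) holds for $h^*$ if $a$ is small. Lemma 3.4 then gives (11) with $n$ comparable to $N$.

Let $k=\lfloor n/2\rfloor$ and $x_i=\cos\theta_0$, with $0\le\theta_0\le\pi$. Apply (11) to $p(\cos\theta)=\Lambda_k(\theta-\theta_0)^2+\Lambda_k(\theta+\theta_0)^2$. Since $\Lambda_k(\theta)\le C(1+k|\theta|)^{-2}$ on $[-\pi,\pi]$,
$$z_i\Delta x_i\le C\int_{-\pi}^{\pi}\frac{\sin\theta_0+|\theta|}{(1+k|\theta|)^4}\,d\theta+2e^{-n}\le C\Big(\frac{\sin\theta_0}N+\frac1{N^2}\Big)\le C\Delta x_i.\qquad\square$$

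## 4 Examples

We verify Assumption 2 by means of orthogonal polynomials. For monic polynomials $P_j$ of degree $j$, write
$$P_j=\sum_{k\le j}d_{jk}z^k,\qquad z^j=\sum_{k\le j}c_{jk}P_k .$$
We say that the $P_j$ and numbers $H_j$ have *order* $\beta\ge0$ if, for some $C$,
$$|c_{jk}|+|d_{jk}|\le C^{j+1}(j!/k!)^\beta,\qquad C^{-j-1}\le|H_j|/(j!)^{2\beta}\le C^{j+1}.\tag{15}$$

**Lemma 4.1.** *Let $\chi\ge0$ be a measure on $\mathbb R$ with $\int z^{2j}d\chi\le C^{j+1}(j!)^{2\beta}$. Suppose that, for a fixed interval $I$, we have $\chi\ge C^{-j}dz$ on $j^\beta I$ for all $j\ge1$. Then the monic orthogonal polynomials $P_j$ of $\chi$, with $H_j=\int P_j^2d\chi$, have order $\beta$.*

*Proof.* By the extremal property of $P_j$, we have $H_j\le\int z^{2j}d\chi$. For $j\ge1$, expansion in the Legendre polynomials of $I$ gives
$$\sum_k|d_{jk}|\,j^{\beta k}\le C^j\|P_j(j^\beta\,\cdot)\|_{L_2(I)}\le C^jH_j^{1/2}.$$
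Since $j^k\ge k!$, this bounds $d_{jk}$. The term $k=j$ bounds $H_j$ from below. Finally, $c_{jk}^2H_k\le\int z^{2j}d\chi$. □

**Lemma 4.2.** *Let $L$ be a linear functional on polynomials, and let $k\mapsto k'$ be an involution of the indices with $|k-k'|$ bounded. Suppose that $L(P_jP_k)=0$ for $j\ne k'$, and that the $P_k$ and $H_k=L(P_kP_{k'})$ have order $\beta<1$. Then $\psi(t)=\sum L(z^j)t^j/j!$ is entire. For nonzero $\alpha,\alpha'\in\mathbb C$, the kernel $\psi(\alpha x+\alpha'y)$ is tame, with $\gamma_k=(k!)^{2\beta-2}$.*

*Proof.* The formulas
$$Se_k=\sum_{j\ge k}\frac{k!}{j!}c_{jk}e_j,\qquad S^{-1}e_k=\sum_{j\ge k}\frac{k!}{j!}d_{jk}e_j$$
define mutually inverse triangular matrices. By (15) and $j!/k!\ge(j-k)!$,
$$|S^{\pm1}e_k|_R\le C(CR)^k\sum_{i\ge0}\frac{(CR)^i}{(i!)^{1-\beta}} .$$
So $S$ is tame. The same bounds give absolute convergence in
$$\psi(x+y)=\sum_{i,j}L(z^iz^j)\frac{x^iy^j}{i!\,j!}=\sum_k\frac{H_k}{k!\,k'!}(Se_k)(x)(Se_{k'})(y).$$
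Put $Te_k=H_k(k!\,k'!\,\gamma_k)^{-1}Se_{k'}$. The scalar factor has modulus between $C^{-k-1}$ and $C^{k+1}$, so $T$ is tame. It remains to compose $S$ and $T$ with dilations. □

**Example 1.** Let $\varphi(x,y)=\int e^{iz(x-y)}w(z)\,dz$, where $w$ is even and
$$C^{-1}e^{-C|z|^{1/\beta}}\le w(z)\le Ce^{-|z|^{1/\beta}/C}$$
for some $0<\beta<1$. Lemmas 4.1 and 4.2, with $d\chi=w\,dz$ and $k'=k$, show that $\varphi$ is tame. This includes every Gaussian kernel, with $\gamma_k=1/k!$. The lemmas also apply with $\beta=0$ if $w\ge0$ is even, bounded, compactly supported and bounded away from zero on some interval. This includes the kernel $\sin(x-y)/(x-y)$.

**Example 2.** Consider the kernel $2\sin((x-y)^2)$ on $[-\pi/2,\pi/2]^2$, which is used in [10]. After scaling to $[-1,1]^2$ it becomes
$$\varphi(x,y)=2\sin\big(\pi^2(x-y)^2/4\big).$$
It is not positive definite, but it is tame.

To see this, let $Z$ be a centred normal variable of variance 2, so that $\mathbb EZ^{2l}=(2l)!/l!$. Define $L(z^j)=0$ for $j\not\equiv2\pmod4$, and
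$$L\big(z^2Q(z^4)\big)=\mathbb E\big[Z^2Q(-Z^4)\big].$$
Then $\psi(t)=\sin(t^2)$. The functionals $Q\mapsto\mathbb E[Z^2Q(-Z^4)]$ and $Q\mapsto\mathbb E[Z^6Q(-Z^4)]$ are positive measures on $u<0$. Their densities are multiples of $|u|^{-1/4}e^{-\sqrt{|u|}/4}$ and $|u|^{3/4}e^{-\sqrt{|u|}/4}$. Both satisfy Lemma 4.1 with $\beta=2$ and $I=[-2,-1]$.

Let $Q_i$ and $\tilde Q_i$ be their monic orthogonal polynomials, and put
$$P_{4i+a}=z^aQ_i(z^4)\quad(a=0,1,2),\qquad P_{4i+3}=z^3\tilde Q_i(z^4).$$
Let the involution exchange $4i$ with $4i+2$ and fix the odd indices. Then $L(P_jP_k)=0$ for $j\ne k'$, and $|H_{4i+a}|$ is the squared norm of $Q_i$ or $\tilde Q_i$. Since $((4i+a)!)^{1/2}=(i!)^2e^{O(i+1)}$, this system has order $1/2$. By Lemma 4.2, $\varphi$ is tame with $\gamma_k=1/k!$.

Now take
$$f(x)=g(x)=\int_{-1}^1\varphi(x,y)\,dy .$$
This function is positive on $[-1,1]$, because $\int_0^t\sin(u^2)\,du>0$ for $t>0$. So Assumption 1 holds with $h_0=2$. By Lemma 2.1 with $\nu=dy$, the unique optimal solution of (P) is the constant $h^*=1$.

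On equal cells, Theorem 3.5 shows that $h_N$ has $(\kappa+o(1))\sqrt N$ spikes and a maximum of order $\sqrt N$. Moreover,
$$\|h_N-1\|_{L_1}\to4,\qquad V(\mathrm P_N)-V(\mathrm P)=\exp\big(-(\kappa+o(1))\sqrt N\log N\big).$$
Thus the optimal value converges very fast while the densities diverge. On Chebyshev partitions, $h_N$ stays bounded.

**Remark 2.** For this kernel and the data $f=g=1$ of [10], the conclusion drawn there is correct: (P) has no optimal solution. Indeed, a solution would give $A^*\nu=1$ on a set of positive measure, hence on all of $\mathbb R$. But $\int_0^tA^*\nu\,dx$ is bounded in $t$, because the Fresnel integral is bounded. Example 2 shows that blow-up of $h_N$ alone cannot establish this conclusion.

## 5 Conclusion

Under Assumptions 1 and 2, the discretization method on equal cells never converges in $L_1$ to a unique nonzero solution of (P). When that solution is continuous and positive, the method returns about $\kappa\sqrt N$ spikes with the asymptotic profile of a Gauss rule. Chebyshev partitions give a sound test: blow-up on them rules out a unique solution that is bounded and bounded away from zero.

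These results concern exact optimal solutions of $(\mathrm P_N)$ as $N\to\infty$, and we have not analysed solvers with a fixed tolerance. The constant $\kappa$ is characterized by an extremal problem and bounded by $j_0/2$, but we have not evaluated it. Kernels that are not tame, and sets $X$ of higher dimension, remain open.
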